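# An Exact Separation Threshold for Discriminating Affinity Tensors on High-Dimension-Low-Sample-Size Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Discriminating tensor spectral clustering (DTSC) describes high-dimension-low-sample-size (HDLSS) data by a fourth-order affinity tensor whose entries reveal which samples share a population. Its guarantee concerns one entry at a time, and it needs bounded fourth moments and a gap in location or scale proportional to the dimension. This article determines, with the exact constant, how much separation such a tensor needs when the marginal distributions are arbitrary and unknown. Separation is measured by the Cramér–von Mises distance summed over the features. Above an explicit threshold, a tensor computed from ranks in polynomial time has all its entries correct with probability tending to one. Below it, every method fails on some populations. The result allows dependent features, any fixed number of clusters, unequal cluster proportions, and a sample size that grows arbitrarily slowly. No moments are assumed.**

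***Index Terms*— Affinity tensor, Cramér–von Mises distance, exact recovery, high-dimension-low-sample-size (HDLSS) data, minimax threshold, ranks.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ n,\ c$ | Numbers of samples, features, and clusters. |
| $\boldsymbol x_i^{(t)},\ z_i$ | $t$th feature and label of sample $i$. |
| $F_{p,t}$ | Distribution function of feature $t$ in population $p$. |
| $\alpha_p$ | Limiting proportion of cluster $p$. |
| $\chi$ | Dependence level of the features. |
| $\Omega_{pq},\ \Omega^\star$ | Separation of two populations, and its threshold. |
| $\mathcal T(z)$ | Target tensor of the labels $z$. |
| $\rho(y)$ | $1-\sqrt{1-y}$, for $0\le y\le1$. |

## I. Introduction

When features greatly outnumber samples, Euclidean distances concentrate around a few constants [2], and nearness no longer indicates cluster membership. One remedy compares two samples through their distances to a third sample, called an anchor [3]. Another replaces the affinity matrix by a tensor that compares pairs of samples [4]. Hu, Qi, Cheung, and Cai [1] combined the two in DTSC. Their main theorem states that an entry of the resulting tensor tends to 1, to 0, or to an intermediate value, according to the labels of its four samples.

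That theorem leaves open how different the populations must be. It uses only means and total variances, and it requires their differences to be of the order of the dimension. It also draws no benefit from additional samples. Exact answers to the corresponding clustering question are known for Gaussian mixtures [7], [8], but they do not apply when each feature has its own unknown distribution.

This article answers the question in that nonparametric setting. Anchors are used to rank the other samples within each feature, and the ranks are weighted according to the spectrum of the Brownian bridge. Three results are established.

1) Above an explicit threshold $\Omega^\star$, a polynomial-time algorithm produces the three-valued pattern of [1] exactly, in all $m^4$ entries at once (Theorem 1). For independent features and $n\gg m\log m$, the threshold has order $\sqrt{n\log m/m}$, compared with order $n$ in [1].
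2) The threshold is optimal, including its constant, among all methods and at every dependence level (Theorem 2).
3) The moment and separation conditions of [1] imply a separation of order $n$ in our sense. A simpler statistic covers bounded sample sizes (Propositions 1 and 2).

## II. Related Works

### A. HDLSS Data Clustering

Sarkar and Ghosh [3] introduced the anchor-based dissimilarity MADD and generalized it to detect differences between marginal distributions. For fixed $m$ and weakly dependent features, they obtain perfect clustering when the total signal is much larger than $\sqrt n$. Ray Choudhury et al. [5] used coordinatewise Cramér–von Mises distances for classification without moments, assuming a total separation of order $n$. We measure separation in the same way. Coordinatewise ranks also underlie the recent clustering algorithm in [6].

### B. Thresholds for Exact Recovery

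Ndaoud [7] and Chen and Yang [8] found the exact recovery threshold for spherical Gaussian mixtures. A refinement with a separate cutoff for each pair of clusters appears in [9]. Giraud and Verzelen [10] treat sub-Gaussian mixtures up to constant factors. Huang and Gu [11] obtain sharp exponents for anisotropic and locally dependent noise when the means are separated. Lin et al. [12] give sufficient conditions for multi-kernel spectral clustering.

The order of our threshold is the one these works suggest. To our knowledge, its exact value over unrestricted marginals, and an algorithm attaining it, are new.

Several ingredients have earlier sources. Refining a coarse partition on held-out samples follows [13]. Correcting a Gram matrix by inner products of differences follows [14]. Matching spectral weights with a least favorable Gaussian prior is the method of Pinsker [15] and Ermakov [16], and the relevant spectrum is that of Anderson and Darling [17]. Our inverse hyperbolic sine score is in the spirit of Catoni's influence functions [18].

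### C. Discriminating Tensor Spectral Clustering

Let population $p$ have mean $\boldsymbol\mu_p$ and covariance $\boldsymbol\Sigma_p$. The analysis in [1] assumes the following.

- (S1) The features have uniformly bounded fourth moments.
- (S2) $\operatorname{Var}\|\boldsymbol x_i-\boldsymbol x_j\|^2=o(n^2)$.
- (S3) $n^{-1}\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2\to a_{pq}$ and $n^{-1}\operatorname{tr}\boldsymbol\Sigma_p\to\tau_p^2$.

It also tacitly needs $a_{pq}>0$ or $\tau_p\ne\tau_q$ whenever $p\ne q$.

*Definition 1 (Target Tensor):* For labels $z\in[c]^m$, let

$$
\mathcal T(z)_{i,j,k,l}=\begin{cases}1,& z_i=z_j=z_k=z_l,\\ 0,& z_i=z_k\ne z_j=z_l,\\ 1/2,&\text{otherwise.}\end{cases}\tag{1}
$$

Theorem 2 of [1] asserts that, for four distinct samples, the DTSC affinity converges in probability to this pattern, with unspecified numbers in $(0,1)$ in place of $1/2$.

## III. Method

Section III-A defines the model and the threshold. Section III-B constructs the tensor and states the main results. Section III-C treats small samples and computational cost.

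### A. Separation and Its Threshold

*Assumption 1:* The samples are independent, and $\boldsymbol x_i$ comes from population $z_i$.

1) The number $c\ge2$ is fixed, $m\to\infty$, and the proportion of cluster $p$ tends to $\alpha_p>0$.
2) Every marginal $F_{p,t}$ is continuous.
3) For a given integer $\chi\ge1$, every population satisfies

$$
\mathbb E\prod_{t=1}^n h_t(\boldsymbol x^{(t)})^{1/\chi}\le\prod_{t=1}^n\big(\mathbb E\,h_t(\boldsymbol x^{(t)})\big)^{1/\chi}\tag{2}
$$

for all bounded measurable $h_t\ge0$.

The populations, $n$, and $\chi$ may depend on $m$ in any way.

Independent features satisfy (2) with $\chi=1$. By Hölder's inequality, (2) holds whenever the features split into $\chi$ classes, each consisting of independent variables, as in [19]. In particular, it always holds with $\chi=n$. By [20, Th. 1], it holds for a Gaussian vector whose correlation matrix has largest eigenvalue at most $\chi$, and hence for every coordinatewise transform of that vector.

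Atoms can be accommodated by breaking ties at random, since the algorithm only compares values of the same feature. This preserves (2), by Jensen's inequality. The separation is then computed from the tie-broken marginals.

*Definition 2 (Separation):* For $p\ne q$, put $H_t=(F_{p,t}+F_{q,t})/2$ and

$$
\omega_t=\int(F_{p,t}-F_{q,t})^2\,dH_t,\qquad \Omega_{pq}=\sum_{t=1}^n\omega_t .\tag{3}
$$

*Definition 3 (Threshold):* Put $\nu_{pq}=(n/m)(\alpha_p^{-1}+\alpha_q^{-1})$ and

$$
\Omega^\star(\nu)=\min_{0<\beta\le1}\ \frac{8\chi\log m+\nu\sum_{k\ge1}\big(1-\sqrt{1-\beta/k^2}\,\big)^2}{\pi^2\beta}.\tag{4}
$$

Since $y/2\le\rho(y)\le y$, every $\Omega^\star(\nu_{pq})$ has the order of

$$
\Omega_0=\chi\log m+\sqrt{\chi n\log m/m}.
$$

Using $\rho(y)\sim y/2$ as $y\to0$ and $\sum_k k^{-4}=\pi^4/90$, the two extreme regimes are

$$
\Omega^\star(\nu)\sim\begin{cases}8\pi^{-2}\chi\log m,&\nu\ll\chi\log m,\\[2pt] 2\sqrt{\chi\nu\log m/45},&\nu\gg\chi\log m.\end{cases}\tag{5}
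$$

### B. Discriminating Affinity Tensor via Anchor-Based Ranks

The construction has two components and one integer tuning constant $K\ge2$.

*1) Coarse Partition:* Given a set of samples, set aside $L_0=\lceil\sqrt m\rceil$ of them at random and call them $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{L_0}$. Represent every other sample by

$$
\boldsymbol y_i=L_0^{-1/2}\big(\mathbf 1\{\boldsymbol x_i^{(t)}\le\boldsymbol\xi_l^{(t)}\}\big)_{t\in[n],\,l\in[L_0]}.
$$

Let $Y$ have these rows, and define

$$
d_i=\max_{j\ne i}\ \min_{k\ne i,j}\ \langle\boldsymbol y_i-\boldsymbol y_j,\boldsymbol y_i-\boldsymbol y_k\rangle,\qquad G=YY^\top-\operatorname{diag}(d).\tag{6}
$$

Obtain $G_c$ from $G$ by keeping only the positive parts of its $c$ largest eigenvalues. Partition the rows of $G_c^{1/2}$ into $c$ groups by a constant-factor approximation to $k$-means, such as [21].

*2) Comparison of Two Clusters:* For $p<q$, take $K$ anchors and $K$ calibration samples from each of the two clusters, together with a coarsely labeled training set. Put $L=2K$. Let $\xi_{t,1}<\dots<\xi_{t,L}$ be the anchor values of feature $t$, and define

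$$
\phi_t(x)=\frac1{\sqrt L}\Big(\mathbf 1\{x\le\xi_{t,k}\}-\frac k{L+1}\Big)_{k\in[L]},\qquad
B_{kl}=\frac1L\Big(\frac{\min(k,l)}{L+1}-\frac{kl}{(L+1)^2}\Big).
$$

The matrix $B^{-1}$ is $L(L+1)$ times the tridiagonal matrix with entries $-1,2,-1$. Thus $B$ has eigenvalues

$$
b_k=\Big[4L(L+1)\sin^2\frac{\pi k}{2L+2}\Big]^{-1},\qquad k\in[L].\tag{7}
$$

Let $\hat m_p,\hat m_q$ be the sizes of the two training clusters, and put $\hat\nu=n(\hat m_p^{-1}+\hat m_q^{-1})$. Choose $\gamma\in(0,1/(4b_1)]$ to minimize

$$
Q(\gamma)=\frac{8\chi\log m+\hat\nu\sum_{k\le L}\rho(4\gamma b_k)^2}{4\gamma},
$$

and set $A=2\gamma\big(I+(I-4\gamma B)^{1/2}\big)^{-1}$. Diagonalizing $B$ shows that

$$
A-ABA=\gamma I,\qquad \|A\|\le2\gamma,\qquad \operatorname{tr}(ABAB)=\tfrac14\sum_{k\le L}\rho(4\gamma b_k)^2.\tag{8}
$$

Let $\hat\Delta_t$ be the average of $\phi_t$ over training cluster $p$ minus its average over training cluster $q$. The score of feature $t$ is

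$$
s_t(x)=\operatorname{arcsinh}\big(\hat\Delta_t^\top A\,\phi_t(x)\big).
$$

Write $\hat{\mathbb E}_p$ and $\hat{\mathbb E}_q$ for averages over the calibration samples, and put

$$
\hat\Lambda_p=\sum_t\log\hat{\mathbb E}_pe^{-s_t},\qquad \hat\Lambda_q=\sum_t\log\hat{\mathbb E}_qe^{s_t}.
$$

For a new sample $\boldsymbol x$, cluster $p$ wins the comparison if

$$
\sum_ts_t(\boldsymbol x^{(t)})>\tfrac12(\hat\Lambda_q-\hat\Lambda_p).\tag{9}
$$

Otherwise cluster $q$ wins.

**Algorithm 1: Rank-Based Discriminating Tensor**

> **Input:** The samples and the integers $c,\chi,K$.
>
> **Output:** Labels $\hat z$ and the tensor $\mathcal T(\hat z)$.
>
> **Step 1:** Compute a coarse partition of all samples. From each of its clusters, draw $K$ anchors and $K$ calibration samples without replacement. These keep their coarse labels.
>
> **Step 2:** Split all remaining samples at random into $K$ nearly equal folds.
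>
> **Step 3:** For each fold, compute a coarse partition of the other folds. Name its clusters by their largest overlap with those of Step 1, and use it as the training set.
>
> **Step 4:** Assign each sample in the fold to the cluster that wins all its comparisons (9).

If a step is undefined, an arbitrary choice is made.

*Theorem 1 (Discrimination Above the Threshold):* For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$, with the following property. If Assumption 1 holds and

$$
\Omega_{pq}\ge(1+\varepsilon)\,\Omega^\star(\nu_{pq})\quad\text{for all }p\ne q,\tag{10}
$$

then Algorithm 1 satisfies

$$
\mathbb P\big(\mathcal T(\hat z)_{i,j,k,l}=\mathcal T(z)_{i,j,k,l}\ \text{ for all }i,j,k,l\in[m]\big)\to1 .
$$

*Proof:* See Section C of the Supplementary Material. □

The converse rules out even a weaker property. Say that a tensor *separates* the labels if, among its entries with four distinct indices, those whose samples share a population exceed all the others.

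*Theorem 2 (Impossibility Below the Threshold):* Fix $c$, the proportions $\alpha$, a pair $p\ne q$, and $\varepsilon\in(0,1)$. Let $m\to\infty$ with $\chi\log m=o(n)$. For every possibly randomized rule that maps data to a tensor, there are populations and labels satisfying Assumption 1 such that:

1) $\Omega_{pq}\ge(1-\varepsilon)\,\Omega^\star(\nu_{pq})$;
2) every other pair has separation $n/3$, far above its threshold;
3) the tensor separates the labels with probability tending to zero.

The same holds for exact recovery of the partition by any clustering method.

*Proof:* See Section D of the Supplementary Material. □

### C. Small Samples and Complexity Analysis

Theorem 1 lets $m$ grow arbitrarily slowly relative to $n$. For bounded $m$, the following elementary rank version of the anchor comparison in [3] suffices. For distinct $i,j,k$, let $N_{ijk}$ be the number of features in which $\boldsymbol x_j$ is the largest of the three samples, minus the number in which $\boldsymbol x_i$ is the largest.

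*Proposition 1:* Suppose that parts 2) and 3) of Assumption 1 hold and that every cluster has at least two samples. For $\delta\in(0,1)$, put $u=\sqrt{2\chi n\log(2m^3/\delta)}$. Group $i$ with $j$ when $\max_k|N_{ijk}|\le u$. If every $\Omega_{pq}\ge3u$, this recovers the partition, and hence $\mathcal T(z)$, with probability at least $1-\delta$.

*Proposition 2:* Under (S1) and (S3), if $a_{pq}>0$ or $\tau_p\ne\tau_q$, then $\liminf\Omega_{pq}/n>0$.

*Proof:* Both propositions are proved in Section E of the Supplementary Material. □

Each inner product $\langle\boldsymbol y_i,\boldsymbol y_j\rangle$ can be computed from ranks in $O(n)$ operations. For fixed $K$ and $c$, Algorithm 1 therefore costs $O(m^2n+m^3)$ operations, plus $K+1$ calls to approximate $k$-means in dimension $c$. The tensor need not be stored.

## IV. Examples and Comparisons

The comparisons in this section are analytical. No experiments are reported.

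### A. The Setting of DTSC

Under the hypotheses of Proposition 2, condition (10) holds whenever $\chi\log m=o(n)$. For fixed $m$, Proposition 1 gives the pattern (1) with probability tending to one whenever $\chi=o(n)$.

Given (S1), the condition $\chi=o(n)$ implies (S2), by Lemma 1 below and truncation. We do not claim the reverse implication in general. It does hold for Gaussian populations with variances bounded away from zero, because (S2) then gives $\operatorname{tr}\boldsymbol\Sigma_p^2=o(n^2)$. The synthetic model SD-1 of [1] has $\chi=2$.

### B. Weak Differences in Shape

For two equal clusters, independent features, and $n\gg m\log m$, (5) becomes

$$
\Omega^\star\sim\frac4{3\sqrt5}\sqrt{\frac{n\log m}{m}} .
$$

This is $o(\sqrt n)$, so it lies below the scale required in [3].

For example, let the two densities of feature $t$ be $1\pm\theta_tP_3$ on $[0,1]$, where $P_3$ is the shifted cubic Legendre polynomial and $|\theta_t|\le1$. The populations have the same mean and covariance, while $\Omega_{12}$ is a constant multiple of $\sum_t\theta_t^2$. Theorem 1 applies once (10) holds. It still applies after an unknown strictly increasing transformation of each feature, even one that destroys all moments.

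### C. Gaussian Mixtures

Take $\chi=1$ and keep only the term $k=1$ in (4). The minimum is then $\Gamma/\pi^2$, where

$$
\Gamma=4\log m\,\Big(1+\sqrt{1+\nu/(2\log m)}\Big).
$$

For equal clusters, $\Gamma$ is the cutoff of [8] for the squared distance between Gaussian means with identity covariance. Convexity gives $\rho(\beta/k^2)\le\rho(\beta)/k^2$, so $\Omega^\star\le\Gamma/\sqrt{90}$.

If the coordinatewise mean differences tend to zero uniformly, then $\Omega_{pq}\sim\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2/(2\sqrt3\,\pi)$. Algorithm 1 therefore succeeds above $2\pi/\sqrt{30}\approx1.147$ times the Gaussian cutoff. On such data, not knowing the marginals costs at most 15% in squared separation.

## V. Conclusion

The quantity (4) is the exact minimax separation at which an affinity tensor can discriminate all quadruples of samples from populations with unknown marginals. Anchor-based ranks attain it in polynomial time.

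Two limitations remain. The exact constant is established for $m\to\infty$ with a fixed number of clusters, and the algorithm takes the dependence level $\chi$ as an input. Also, populations that differ only in their joint structure have zero separation in (3) and are not covered.

## Supplementary Material

Put $\sigma^2=\chi+\sqrt{\chi n/m}$, so that $\chi\le\sigma^2=o(\Omega_0)$. Unmarked matrix norms are operator norms. "With high probability" means with probability tending to one.

### A. Consequences of the Dependence Condition

*Lemma 1:* Let $u_t$ be a bounded function of the $t$th features of the samples.

1) $\mathbb E\exp(\chi^{-1}\sum_tu_t)\le\prod_t(\mathbb Ee^{u_t})^{1/\chi}$.
2) $\operatorname{Var}\sum_tu_t\le\chi\sum_t\operatorname{Var}u_t$.
3) If $|u_t|\le1$, then $\mathbb P(|\sum_t(u_t-\mathbb Eu_t)|>y)\le2e^{-y^2/(2\chi n)}$.
4) Let $E$ have at most $m$ rows $(\boldsymbol e_{i,1},\dots,\boldsymbol e_{i,n})$, where $\boldsymbol e_{i,t}$ is a centered vector function of $\boldsymbol x_i^{(t)}$ with norm at most 1. Then each row has covariance at most $\chi I$. The matrix $D=\mathbb E\,EE^\top$ is diagonal with entries at most $n$, and $\|EE^\top-D\|=O_P(m\sigma^2)$.

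These statements also hold conditionally on any fixed subset of the samples.

*Proof:* For 1), apply (2) to one sample at a time. For 2), apply 1) to $\lambda(u_t-\mathbb Eu_t)$ and compare second-order terms as $\lambda\to0$. Part 3) follows from 1), Hoeffding's lemma, and Markov's inequality.

In 4), the covariance bound follows from 2), and the form of $D$ follows from independence of the rows. Fix a unit vector $w$. The variable $\|\sum_iw_i\boldsymbol e_{i,t}\|$ has mean at most 1. By the bounded differences inequality, it exceeds $1+y$ with probability at most $e^{-y^2/2}$. Its centered square is therefore subexponential with absolute constants. By 1),

$$
\mathbb E\exp\big(\lambda\,w^\top(EE^\top-D)w\big)\le e^{C\chi n\lambda^2}\quad\text{for }|\lambda|\le1/(C\chi).
$$

Hence the quadratic form exceeds $C'(\sqrt{\chi nm}+\chi m)$ in absolute value with probability at most $2e^{-3m}$. A union bound over a $1/4$-net of the sphere, of size at most $9^m$, finishes the proof. □

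### B. Accuracy of the Coarse Partition

Define $\bar\Omega_{rp}=\sum_{s=1}^c\sum_t\int(F_{r,t}-F_{p,t})^2\,dF_{s,t}$. Note that $\bar\Omega_{rp}\ge\Omega_{rp}$.

*Lemma 2:* Assume (10). Apply the coarse partition to a set that is chosen independently of the data and contains at least a constant multiple of $m$ samples from each population. After a suitable naming of the clusters, the number $e_{rp}$ of samples from $r$ placed in $p\ne r$ satisfies $e_{rp}\bar\Omega_{rp}=O_P(m\sigma^2)$. In particular,

$$
e_{rp}=o_P(m),\qquad (e_{rp}/m)^2\,\bar\Omega_{rp}=o_P(\Omega_0).\tag{11}
$$

*Proof:* With high probability, each population supplies a fraction of the $L_0$ anchors that is bounded away from zero. Fix such a choice of indices. Let $\bar{\boldsymbol y}_p$ be the mean of $\boldsymbol y_i$ in population $p$, given the anchors.

The quantity $\|\bar{\boldsymbol y}_r-\bar{\boldsymbol y}_p\|^2$ is a sum over features of terms in $[0,1]$. Its mean has order $\bar\Omega_{rp}\gg\chi$, and its variance is at most $\chi$ times its mean. It therefore has order $\bar\Omega_{rp}$ with high probability.

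Condition on the anchors and write $Y=\bar Y+E$, where $\bar Y$ has rows $\bar{\boldsymbol y}_{z_i}$. The inner product in (6) has expectation

$$
D_{ii}+\langle\bar{\boldsymbol y}_{z_i}-\bar{\boldsymbol y}_{z_j},\ \bar{\boldsymbol y}_{z_i}-\bar{\boldsymbol y}_{z_k}\rangle .
$$

The second term vanishes if $z_j=z_i$ or $z_k=z_i$. The max–min of these expectations is thus $D_{ii}$. Lemma 1(3) and a union bound over triples give

$$
\max_i|d_i-D_{ii}|=O_P(\sqrt{\chi n\log m})=O_P(m\sigma^2).
$$

Let $P$ project onto the span of the $\bar{\boldsymbol y}_p$, and put $Z=YP=\bar Y+EP$. Then $\mathbb E\|EP\|_F^2\le c\chi m$, and

$$
G-ZZ^\top=(EE^\top-D)-EPE^\top+(D-\operatorname{diag}d)
$$

has norm $O_P(m\sigma^2)$. Since $ZZ^\top$ is positive semidefinite with rank at most $c$, Weyl's inequality gives the same bound for $G_c-ZZ^\top$.

Positive semidefinite matrices satisfy $\|S^{1/2}-T^{1/2}\|\le\|S-T\|^{1/2}$ [22, Th. X.1.1]. Moreover, $(ZZ^\top)^{1/2}=ZU^\top$ for a linear isometry $U$ defined on the range of $P$. The difference of the two square roots has rank at most $2c$. Combining these facts with the bound on $EP$ yields

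$$
\|G_c^{1/2}-\bar YU^\top\|_F^2=O_P(m\sigma^2).
$$

The optimal $k$-means cost obeys the same bound. By the triangle inequality, the center $\hat{\boldsymbol c}_i$ assigned to sample $i$ satisfies

$$
\sum_i\|\hat{\boldsymbol c}_i-U\bar{\boldsymbol y}_{z_i}\|^2=O_P(m\sigma^2).
$$

Each $U\bar{\boldsymbol y}_p$ thus has a fitted center within $O_P(\sigma)$, which we name $p$. These centers are distinct with high probability, because $\sigma^2=o(\Omega_0)$. Every sample from $r$ placed in $p$ then contributes at least a constant multiple of $\bar\Omega_{rp}$ to the last sum. □

### C. Proof of Theorem 1

We may assume $\varepsilon\le1$. The constants in $O(K^{-1/2})$ and $O(K^{-1})$ below are absolute. All limits are taken with $K$ fixed.

*Step 1 (Reduction to one comparison).* By (11), the draws in Step 1 of the algorithm can be coupled with draws from the true clusters, independent of the data, so that the two agree with high probability. We analyze the latter draws.

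By (11) again, naming by overlap agrees with high probability with the naming in Lemma 2, which does not involve the held-out data. We may therefore treat the anchors, calibration samples, labeled training set, and held-out fold as independent, given their indices.

Fix a fold and a pair $p<q$, and write $\Omega=\Omega_{pq}$. We will show that, with high probability, the conditional error probability of (9) is at most $m^{-1-\varepsilon/4}$ for a new sample from either population. There are boundedly many folds and pairs, so a union bound over the samples then proves the theorem.

Let $m_p',m_q'$ be the true cluster sizes within the labeled training set, and put $\nu'=n(1/m_p'+1/m_q')$. Then $\hat\nu/\nu'\to1$ and $\nu'/\nu_{pq}\to K/(K-1)$ in probability.

*Step 2 (The choice of $\gamma$).* By (7), we have $b_1\ge\pi^{-2}$ and $b_k\le1/(2k^2)$. Also, $b_k\to(\pi k)^{-2}$ for fixed $k$ as $K\to\infty$.

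Fix $\delta\in(0,1)$. Let $\beta$ attain $\Omega^\star(\hat\nu)$, and set $4\gamma'=(1-\delta)\pi^2\beta$. Choose $k_0$ with $25/(3k_0^3)\le\delta/4$. Then take $K$ so large that $(1-\delta)b_k\le(\pi k)^{-2}$ for all $k\le k_0$. The value $\gamma'$ is admissible, and $\rho(4\gamma'b_k)\le\rho(\beta/k^2)$ for $k\le k_0$. The remaining terms satisfy

$$
\sum_{k>k_0}\rho(4\gamma'b_k)^2\le25\beta^2\sum_{k>k_0}k^{-4}\le\delta\rho(\beta)^2 .
$$

Thus $Q(\gamma)\le Q(\gamma')\le\frac{1+\delta}{1-\delta}\Omega^\star(\hat\nu)$.

The function $\Omega^\star$ is increasing, and $\Omega^\star(y\nu)\le y\,\Omega^\star(\nu)$ for $y\ge1$. For small $\delta$ and large $K$, condition (10) therefore gives $Q(\gamma)\le(1-\varepsilon/3)\Omega$ with high probability. By (8), this reads

$$
2\chi\log m+\hat\nu\operatorname{tr}(ABAB)\le(1-\varepsilon/3)\gamma\Omega.\tag{12}
$$

Since $\gamma\le\pi^2/4$ and $\operatorname{tr}(ABAB)\ge\gamma^2/\pi^4$, it follows that

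$$
\gamma\Omega\ge2\chi\log m,\qquad \gamma^2(\Omega+\nu')\le C\gamma\Omega,\tag{13}
$$

where $C$ is absolute.

*Step 3 (An exponential bound).* Given the anchors, define

$$
\Delta_t=\int\phi_t\,d(F_{p,t}-F_{q,t}),\qquad M_t=\int\phi_t\phi_t^\top\,dH_t,\qquad \boldsymbol w_t=A\hat\Delta_t .
$$

Half the anchors come from each population, so $\mathbb E\|\Delta_t\|^2=\omega_t$.

Put $f_t=\boldsymbol w_t^\top\phi_t$. The choice of score gives $e^{\pm s_t}=\sqrt{1+f_t^2}\pm f_t$. Hence, for a new sample,

$$
\frac{\mathbb E_pe^{-s_t}+\mathbb E_qe^{s_t}}2=\int\sqrt{1+f_t^2}\,dH_t-\frac{\boldsymbol w_t^\top\Delta_t}2\le1+\frac{\boldsymbol w_t^\top M_t\boldsymbol w_t-\boldsymbol w_t^\top\Delta_t}2 .
$$

This inequality does not require the two marginals to be close.

Let $\Lambda_p=\sum_t\log\mathbb E_pe^{-s_t}$ and $\Lambda_q=\sum_t\log\mathbb E_qe^{s_t}$. Since $\log y\le y-1$,

$$
\frac{\Lambda_p+\Lambda_q}2\le-J,\qquad 2J=\sum_t\big(\Delta_t^\top A\hat\Delta_t-\hat\Delta_t^\top AM_tA\hat\Delta_t\big).
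$$

By (2) and Markov's inequality, both error probabilities of (9) are at most

$$
\exp\Big(\chi^{-1}\big[-J+|\hat\Lambda_p-\Lambda_p|+|\hat\Lambda_q-\Lambda_q|\big]\Big).\tag{14}
$$

*Step 4 (Removing the label errors).* Define $\tilde\Delta_t$ like $\hat\Delta_t$, but with the true training labels. Omitting the index $t$ denotes concatenation over the features. As a polynomial in the entries of $A$, the quantity $2J$ has boundedly many coefficients, of the forms

$$
\sum_t\Delta_{t,k}\hat\Delta_{t,l}\qquad\text{and}\qquad\sum_t\hat\Delta_{t,k}(M_t)_{k'l'}\hat\Delta_{t,l}.\tag{15}
$$

We claim that these differ by $o_P(\Omega)$ and $o_P(\Omega+\nu')$, respectively, from the expectations of the same sums with $\tilde\Delta$ in place of $\hat\Delta$.

First consider the sums with $\tilde\Delta$. We have $\|\tilde\Delta_t\|\le1$, $\|M_t\|_F\le1$, and $\mathbb E\|\tilde\Delta\|^2\le\Omega+\nu'$. By Lemma 1(2), their variances are at most $\chi\Omega$ and $\chi(\Omega+\nu')$. These are small enough because $\chi=o(\Omega)$.

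Next, $\hat\Delta-\tilde\Delta=\sum_i\eta_i\phi(\boldsymbol x_i)$, where $\eta$ is the difference between the two vectors of averaging weights. By (11), $\|\eta\|^2=o_P(1/m)$. Given the anchors, write $\phi(\boldsymbol x_i)=\bar\phi_{z_i}+\boldsymbol e_i$ with $\boldsymbol e_i$ centered, and let $E$ have rows $\boldsymbol e_i$. Then $\hat\Delta-\tilde\Delta=\boldsymbol u+E^\top\eta$, where

$$
\boldsymbol u=\sum_{r\ne p}\frac{e_{rp}}{\hat m_p}(\bar\phi_r-\bar\phi_p)-\sum_{r\ne q}\frac{e_{rq}}{\hat m_q}(\bar\phi_r-\bar\phi_q).
$$

Since $\mathbb E\|\bar\phi_r-\bar\phi_s\|^2\le\bar\Omega_{rs}$, (11) gives $\|\boldsymbol u\|^2=o_P(\Omega)$. Lemma 1(4) gives

$$
\|E^\top\eta\|^2=o_P(1/m)\,O_P(n+m\sigma^2)=o_P(\Omega+\nu').
$$

By the Cauchy–Schwarz inequality, the second sum in (15) changes by $o_P(\Omega+\nu')$. The first changes by at most

$$
\|\Delta\|\|\boldsymbol u\|+\|\eta\|\Big[\sum_i\Big(\sum_t\Delta_{t,k}(\boldsymbol e_{i,t})_l\Big)^2\Big]^{1/2}=o_P(\Omega)+o_P(\sqrt{\chi\Omega}),
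$$

where we used the covariance bound in Lemma 1(4). This proves the claim. The same argument shows that

$$
\|\hat\Delta\|^2\le(1+o_P(1))(\Omega+\nu').\tag{16}
$$

For nonrandom $A$, let $\bar J(A)$ be the expectation of $J$ with $\tilde\Delta$ in place of $\hat\Delta$. The claim concerns coefficients, so it also applies to the data-dependent matrix $A$. With (8) and (13), it gives $J=\bar J(A)+o_P(\gamma\Omega)$.

*Step 5 (Evaluating $\bar J$).* Fix a nonrandom $A$ satisfying (8). Let $C_{p,t}$ be the covariance of $\phi_t$ under $F_{p,t}$. Given the anchors, feature $t$ contributes the following to $2\bar J$:

$$
\Delta_t^\top(A-AM_tA)\Delta_t-\operatorname{tr}\Big[AM_tA\Big(\frac{C_{p,t}}{m_p'}+\frac{C_{q,t}}{m_q'}\Big)\Big].\tag{17}
$$

Put $\zeta_t=\max_k|H_t(\xi_{t,k})-k/(L+1)|$. Comparing entries gives

$$
\|M_t-B\|_F\le3\zeta_t,\qquad \|C_{p,t}-B\|_F,\ \|C_{q,t}-B\|_F\le4\zeta_t+2\|\Delta_t\|.
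$$

All four matrices have Frobenius norm at most 1.

The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the two groups of anchors, gives $\mathbb E\zeta_t=O(K^{-1/2})$. This remains true conditionally on any one anchor, which affects the empirical distribution function by at most $1/L$. Since $\|\Delta_t\|^2$ is the average of $(F_{p,t}-F_{q,t})^2$ over the anchors, we obtain $\mathbb E\,\zeta_t\|\Delta_t\|^2=O(K^{-1/2})\omega_t$. Finally,

$$
\frac{\nu'}n\sum_t\mathbb E\|\Delta_t\|\le\sqrt{\nu'/n}\,\sqrt{\nu'\Omega}=o(\Omega+\nu').
$$

Replace $M_t$, $C_{p,t}$, and $C_{q,t}$ by $B$ in (17), take expectations, and sum over $t$. By (8) and the bounds above,

$$
2\bar J(A)\ge\gamma\Omega-\nu'\operatorname{tr}(ABAB)-\big(O(K^{-1/2})+o(1)\big)\gamma^2(\Omega+\nu').
$$

Together with (12), (13), and Step 4, this yields

$$
J\ge\chi\log m+\big(\varepsilon/6-O(K^{-1/2})-o_P(1)\big)\gamma\Omega.\tag{18}
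$$

*Step 6 (Calibration).* Condition on the anchors and the training set. We have $|s_t|\le\|\boldsymbol w_t\|\le2\gamma\le5$. By (13) and (16), $V=\sum_t\|\boldsymbol w_t\|^2$ is at most an absolute multiple of $\gamma\Omega$ with high probability.

The ratio $\hat{\mathbb E}_pe^{-s_t}/\mathbb E_pe^{-s_t}$ lies in $[e^{-10},e^{10}]$. It has mean 1 and variance $O(\|\boldsymbol w_t\|^2/K)$. By Taylor's formula, both the mean and the second moment of its logarithm are $O(\|\boldsymbol w_t\|^2/K)$. Lemma 1(2) now gives

$$
|\hat\Lambda_p-\Lambda_p|\le O(V/K)+O_P(\sqrt{\chi V})\le\big(O(K^{-1})+o_P(1)\big)\gamma\Omega .
$$

The same holds for $q$. For large $K$, (18) and (13) show that (14) is, with high probability, at most

$$
\exp\Big(-\log m-\frac{\varepsilon\gamma\Omega}{8\chi}\Big)\le m^{-1-\varepsilon/4}.\qquad\square
$$

### D. Proof of Theorem 2

We first take $\chi=1$ and construct a prior under which exact recovery fails.

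*Step 1 (The prior).* Put $\nu=\nu_{pq}$, $\mathcal I=n/\nu$, $a=\alpha_q/(\alpha_p+\alpha_q)$, and $\delta=\varepsilon/2$. Note that

$$
\mathcal I=m\big(\alpha_pa^2+\alpha_q(1-a)^2\big)\to\infty .
$$

Fix $k_0$ so that $\sum_{k>k_0}\rho(\beta/k^2)^2\le\delta\rho(\beta)^2$ for all $\beta\in(0,1]$. From here on, sums over $k$ stop at $k_0$. Write $\rho_k=\rho(\beta/k^2)$. By continuity, we can choose $\beta\in(0,1)$ so that

$$
\Theta:=\nu\sum_k\frac{\rho_k^2}{1-\rho_k}=8(1-\delta)\log m .
$$

Set $v_k=\rho_k/(\mathcal I(1-\rho_k))$. Then $\rho_k=\mathcal Iv_k/(1+\mathcal Iv_k)$, and

$$
\frac\Theta n=\sum_kv_k\rho_k\ge\frac{v_1^2}{1+v_1}.\tag{19}
$$

Since $\log m=o(n)$, it follows that $v_1=\max_kv_k\to0$.

Draw independent $\theta_{t,k}\sim N(0,v_k)$. With $r=v_1^{1/8}$, put

$$
\tilde\theta_{t,k}=r\tanh(\theta_{t,k}/r),\qquad g_t(u)=\sum_k\tilde\theta_{t,k}\sqrt2\cos(\pi ku).
$$

The functions $g_t$ integrate to zero on $[0,1]$ and are uniformly $o(1)$. Also, $\mathbb E\tilde\theta_{t,k}^2=(1+o(1))v_k$.

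Give populations $p$ and $q$ independent features with densities $1+ag_t$ and $1-(1-a)g_t$ on $[0,1]$. Give each remaining population independent uniform features on its own disjoint interval. Every pair other than $\{p,q\}$ then has separation $n/3$. Draw the labels independently with probabilities $\alpha$.

The difference $F_{p,t}-F_{q,t}$ is the primitive of $g_t$, and $H_t$ has density $1+o(1)$. Orthogonality of the sines, Chebyshev's inequality, and the identity $\beta/k^2=\rho_k(2-\rho_k)$ give

$$
\Omega_{pq}=(1+o_P(1))\,n\sum_k\frac{v_k}{\pi^2k^2}=(1+o_P(1))\frac{\Theta+\nu\sum_k\rho_k^2}{\pi^2\beta}\ge(1-\delta-o_P(1))\,\Omega^\star(\nu).\tag{20}
$$

*Step 2 (What the other samples reveal).* With high probability, every cluster size is within $m^{2/3}$ of its mean. Fix such labels $z$; all estimates below are uniform in this choice. Let $T$ consist of $\lfloor m/\log m\rfloor$ members of cluster $p$, and fix $i\in T$.

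Given $z$, let $g_t'$ be the posterior mean of $g_t$ based on the samples outside $T$. Let $\bar g_t$ be the posterior mean based on all samples except $i$. Both depend only on feature $t$, integrate to zero, and are uniformly $o(1)$. We claim that, with norms in $L^2[0,1]$,

$$
\mathbb E\|g_t'\|^2=(1+o(1))\frac\Theta n,\qquad \mathbb E\|\bar g_t\|^2=(1+o(1))\frac\Theta n.\tag{21}
$$

The first quantity is at most the second. It suffices to bound the second from above and the first from below.

For the upper bound we use the van Trees inequality [23]. For a parameter with prior $N(0,v)$ and Fisher information at most $\mathcal I'$, it states that every estimator has mean squared error at least $(v^{-1}+\mathcal I')^{-1}$. Given the other coefficients, the Fisher information about $\theta_{t,k}$ is at most $(1+o(1))\mathcal I$. The posterior mean of $\theta_{t,k}$ therefore has second moment at most

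$$
v_k-\frac1{v_k^{-1}+(1+o(1))\mathcal I}=(1+o(1))v_k\rho_k .
$$

Since $|\theta-\tilde\theta|\le|\theta|^3/(3r^2)$, passing to $\tilde\theta_{t,k}$ changes the posterior mean by $O(v_1^{5/4})$ in root mean square. This is $o(\sqrt{\Theta/n})$ by (19). Summing over $k$ gives the upper bound.

For the lower bound, put $c_j=a$ on cluster $p$, $c_j=a-1$ on cluster $q$, and $c_j=0$ elsewhere. Consider

$$
S_k=\sum_{j\notin T}c_j\sqrt2\cos(\pi k\boldsymbol x_j^{(t)}).
$$

Given $g_t$, it has mean $\mathcal I''\tilde\theta_{t,k}$ and variance at most $(1+o(1))\mathcal I''$, where $\mathcal I''=\sum_{j\notin T}c_j^2\sim\mathcal I$. By the Cauchy–Schwarz inequality, the $k$th coefficient of $g_t'$ has second moment at least

$$
\frac{(\mathbb E\,\tilde\theta_{t,k}S_k)^2}{\mathbb ES_k^2}\ge(1-o(1))v_k\rho_k .
$$

This proves (21).

*Step 3 (Planting one misleading sample).* Let $\mathsf P$ be the joint law of the functions $g_t$ and the data, given $z$. Put $\kappa=1/2+\delta/4$. Obtain $\mathsf Q_i$ from $\mathsf P$ by drawing $\boldsymbol x_i^{(t)}$ from the density $1+ag_t-\kappa g_t'$, for every $t$. The likelihood ratio is

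$$
W_i=\prod_t\Big(1-\frac{\kappa g_t'}{1+ag_t}\Big)(\boldsymbol x_i^{(t)}).
$$

Under $\mathsf Q_i$, the logarithms of the factors are independent. By Taylor's formula and (21), their sum has mean $(\kappa^2/2+o(1))\Theta$ and variance $O(\Theta)$. Since $4\kappa^2(1-\delta)\le1-3\delta^2/4$, we have $\mathsf Q_i(W_i>m^{1-\delta^2/2})\to0$.

Under $\mathsf P$, given the $g_t$ and the samples outside $T$, the variables $W_i$ are independent and identically distributed with mean 1. Truncating them at $m^{1-\delta^2/2}$ gives

$$
\mathbb E_{\mathsf P}\Big|\frac1{|T|}\sum_{i\in T}W_i-1\Big|\le2\,\mathsf Q_i\big(W_i>m^{1-\delta^2/2}\big)+\sqrt{m^{1-\delta^2/2}/|T|}\to0.\tag{22}
$$

Thus the total variation distance between $\mathsf P$ and the average of the $\mathsf Q_i$ tends to zero.

*Step 4 (The posterior prefers a wrong label).* Let $R_i$ be the ratio of the posterior probability of $z$ with label $i$ changed to $q$ to the posterior probability of $z$. The densities are linear in $g_t$, so

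$$
R_i=\frac{\alpha_q}{\alpha_p}\prod_t\frac{1-(1-a)\bar g_t}{1+a\bar g_t}(\boldsymbol x_i^{(t)}).
$$

The logarithm of the $t$th factor is $-\bar g_t+(a-\frac12+o(1))\bar g_t^2$. The tower property gives $\mathbb E\langle\bar g_t,g_t\rangle=\mathbb E\|\bar g_t\|^2$ and $\mathbb E\langle\bar g_t,g_t'\rangle=\mathbb E\|g_t'\|^2$. Under $\mathsf Q_i$, that logarithm therefore has mean

$$
-a\,\mathbb E\|\bar g_t\|^2+\kappa\,\mathbb E\|g_t'\|^2+\big(a-\tfrac12+o(1)\big)\mathbb E\|\bar g_t\|^2=\big(\delta/4+o(1)\big)\frac\Theta n
$$

and variance $O(\Theta/n)$. The factors are independent, so $R_i\to\infty$ in $\mathsf Q_i$-probability. By (22), $\max_{i\in T}R_i\to\infty$ in $\mathsf P$-probability. Hence the posterior probability of the true label vector tends to zero in probability.

An estimated partition corresponds to at most $c!$ label vectors. For every $\eta>0$, its probability of being correct is therefore at most $c!\,\eta+o(1)$, and so it tends to zero. The label condition of Step 2 and the bound $\Omega_{pq}\ge(1-\varepsilon)\Omega^\star(\nu)$ from (20) both hold with high prior probability. Some instances satisfying both must have success probability tending to zero.

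*Step 5 (Dependence and tensors).* For general $\chi$, apply the construction to $n'=\lfloor n/\chi\rfloor$ features, noting that $\log m=o(n')$. Repeat each feature $\chi$ times. Fill the remaining coordinates with independent uniforms on the interval of the sample's population. These add no information, and (2) holds by Hölder's inequality. Repetition multiplies $\Omega_{pq}$ by $\chi$. Also, $\chi$ times the threshold for $n'$ independent features equals

$$
\Omega^\star(\nu_{pq}\chi n'/n)=(1-o(1))\,\Omega^\star(\nu_{pq}).
$$

This proves the statement about exact recovery.

Finally, suppose one tensor separates two partitions, each with $c$ clusters of size at least four. Their sets of single-cluster quadruples are upper level sets of that tensor, so they are nested. One partition then refines the other, and the two are equal. A separating tensor thus determines the partition, and the statement about tensors follows. □

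### E. Proofs of Propositions 1 and 2

Within one feature, write $F=F_{p,t}$, $F'=F_{q,t}$, $\Delta=F-F'$, and $H=H_t$.

*Proposition 1.* By Lemma 1(3), all the $N_{ijk}$ are within $u$ of their means with probability at least $1-\delta$. If $z_i=z_j$, these means vanish by symmetry.

Suppose $z_i=p$ and $z_j=q$. For an anchor with marginal $F''$, feature $t$ contributes $\int F''(F\,dF'-F'\,dF)$ to the mean. The contribution for an anchor from $p$ exceeds that for an anchor from $q$ by

$$
\int\Delta\,(\Delta\,dH-H\,d\Delta)=\tfrac32\omega_t ,
$$

by integration by parts. Some anchor therefore has $|\mathbb EN_{ijk}|\ge\frac34\Omega_{pq}>2u$, so $i$ and $j$ are not grouped. □

*Proposition 2.* Since $\int\Delta^2d\Delta=0$, we have $\omega_t=\int\Delta^2dF=\int\Delta^2dF'$. Let $\kappa_t=\sup|\Delta|$. By symmetry, assume $\Delta(x_0)=\kappa_t$ for some $x_0$. Because $dF\ge d\Delta$,

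$$
\omega_t\ge\int_{-\infty}^{x_0}\Delta^2\,d\Delta=\kappa_t^3/3 .
$$

By (S1), $|\Delta(x)|\le Cx^{-4}$. For every $R\ge1$, the first two moments of $F$ and $F'$ therefore differ by at most

$$
\int(1+2|x|)\,|\Delta(x)|\,dx\le C'(R^2\kappa_t+R^{-2}).
$$

The means are uniformly bounded. If $n^{-1}\sum_t\kappa_t$ tended to zero along a subsequence, averaging this bound and letting $R\to\infty$ would give $a_{pq}=0$ and $\tau_p=\tau_q$. Hence that average stays bounded away from zero. By Jensen's inequality, so does $\Omega_{pq}/n$. □

## References

[1] Y. Hu, F. Qi, Y.-M. Cheung, and H. Cai, "Discriminating tensor spectral clustering for high-dimension-low-sample-size data," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024, doi: 10.1109/TNNLS.2024.3422243.

[2] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. Roy. Stat. Soc. B*, vol. 67, 2005.

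[3] S. Sarkar and A. K. Ghosh, "On perfect clustering of high dimension, low sample size data," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[4] H. Peng, Y. Hu, J. Chen, H. Wang, Y. Li, and H. Cai, "Integrating tensor similarity to enhance clustering performance," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, 2022.

[5] J. Ray Choudhury, A. Saha, S. Roy, and S. Dutta, "Robust classification of high-dimensional data using data-adaptive energy distance," in *Proc. ECML PKDD*, 2023.

[6] L. Goldstein and N. Wiroonsri, "K-Midranks: A robust clustering algorithm for heavy-tailed data with applications to spectroscopy and finance," arXiv:2611.30953, 2026.

[7] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Ann. Statist.*, vol. 50, 2022.

[8] X. Chen and Y. Yang, "Cutoff for exact recovery of Gaussian mixture models," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

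[9] "Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components," arXiv:2612.33677, 2026.

[10] C. Giraud and N. Verzelen, "Partial recovery bounds for clustering with the relaxed K-means," *Math. Stat. Learn.*, vol. 1, 2018.

[11] C. Huang and Y. Gu, "Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates," arXiv:2502.02580, 2025.

[12] Z. Lin, G. Pan, Z. Zhang, and Y. Zhou, "Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery," arXiv:2608.08704, 2026.

[13] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, vol. 18, 2017.

[14] M. Royer, "Adaptive clustering through semidefinite programming," in *Proc. NIPS*, 2017.

[15] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

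[16] M. S. Ermakov, "Minimax detection of a signal in a Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[17] T. W. Anderson and D. A. Darling, "Asymptotic theory of certain 'goodness of fit' criteria based on stochastic processes," *Ann. Math. Statist.*, vol. 23, 1952.

[18] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[19] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Struct. Algorithms*, vol. 24, 2004.

[20] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[21] T. Kanungo et al., "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, vol. 28, 2004.

[22] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.

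[23] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
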